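# Order-Optimal Steering with Weak Actuators and Leader-Following Consensus for Controllable Frictionless Revolute Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive distributed observer approach achieves leader-following consensus of uncertain Euler-Lagrange systems when every joint has a motor of unlimited strength. This paper asks how long the task takes when the torque is limited to $\varepsilon$ and some joints may have no motor. We consider frictionless systems with analytic, periodic inertia and potential, such as rigid revolute manipulators. We prove that if such a system is controllable with unlimited torque, then it can be steered between any two states of a bounded set in time $O(1/\varepsilon)$ as $\varepsilon\to0$. This order is optimal. A fully actuated system can be steered between states with speeds at most $V$ and distance $D$ in time $O((1+V)/\varepsilon+\sqrt{(1+D)/\varepsilon})$, like a free particle. These results yield exponential consensus, with settling time bounds, for followers with unknown parameters under jointly connected directed networks. The leader must have bounded velocity, and each follower must be able to perform its motion with torque to spare and with a uniformly controllable linearization. The control law uses exact state measurements and solves steering problems online.

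## I. Introduction

Euler-Lagrange (EL) systems are the standard model for the cooperative control of robots. Cai and Huang [1] introduced the adaptive distributed observer to make uncertain EL followers track a leader whose system matrix is known only to its neighbors. Liu and Huang [2] extended this design to directed switching networks and to unbounded leaders with bounded velocity, such as ramps. Later work has treated uncertain leaders [3] and, for linear agents, exponentially unstable leaders [4].

In [2], the torque needed to stay on the leader's trajectory is bounded. The torque used to reach that trajectory, however, grows with the initial error, and every joint must be actuated. Designs with bounded torque include semi-global adaptive tracking [5], global adaptive tracking that relies on viscous friction and on motors stronger than gravity [6], and connectivity-preserving consensus from rest [7]. They do not determine how fast a weak mechanism can reach its target.

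By the recurrence argument of Lobry [8] and Bonnard [9], conservative systems satisfying a Lie rank condition can be steered by arbitrarily small inputs. This argument gives no rate. For inputs of size $\varepsilon$, a time of order $1/\varepsilon$ can be obtained by averaging when the free motions are periodic, as in low-thrust orbit transfer [10]. Energy pumping raises a single pendulum [11], and numerically computed nonlinear modes have been used to raise a weakly actuated double pendulum [12]. For a general mechanism, whose free motion may mix regular and chaotic behavior, the order of the steering time has to our knowledge remained undetermined.

This paper determines that order for frictionless analytic revolute mechanisms. Theorem 1 shows that such a mechanism, with any number of motors, either is uncontrollable with unlimited torque or can be steered between states of a bounded set in time $O(1/\varepsilon)$. The exponent does not depend on the number of joints or on the length of the Lie brackets needed for controllability. Theorem 2 applies this result to the problem of [2], assuming exact measurements and a strictly feasible leader along which the followers have uniformly controllable linearizations. Theorem 3 gives a lower bound on the settling time.

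The proof estimates the volume of the reachable set. Free motion preserves this volume, and we show that a weak input increases it at a rate proportional to $\varepsilon$. Volume growth was used in [13], [14] for a swimmer in an incompressible flow who can push in every direction of the state space. Here the input may have a single direction. We handle this case by combining Krener's construction [15] with the averaging argument of Coulhon and Saloff-Coste [16]. A related small-noise scaling for hypoelliptic diffusions appears in [17].

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, $|A|$ for Lebesgue measure, and $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. The flow of a vector field $F$ is $\exp(tF)$, and $\mathrm{ad}_FY=[F,Y]$. The letter $c$ denotes a positive constant that may change from line to line and never depends on the torque limit.

## II. Problem Formulation and Assumptions

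The followers are $N$ frictionless EL systems with bounded inputs:
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=B_i\tau_i,\qquad \|\tau_i\|\le\varepsilon_i. \tag{1}$$
The left side is derived from the Lagrangian $\frac12\dot q_i^TM_i(q_i)\dot q_i-P_i(q_i)$, with $M_i$ positive definite. The known constant matrix $B_i\in\mathbb R^{n\times b_i}$ has rank $b_i\ge1$. A follower is *fully actuated* if $b_i=n$. Its state is $x_i=(q_i,\dot q_i)\in\mathbb R^{2n}$. Angles are not reduced modulo $2\pi$ unless we say so, and hence a follower that lags by whole turns must make them up.

As in [2], the leader is
$$\dot v=Sv,\qquad q_0=Cv, \tag{2}$$
where $v\in\mathbb R^m$ and $C$ is known. Put $x_0=(q_0,\dot q_0)$. Information travels along a switching digraph $\bar{\mathcal G}_{\sigma(t)}$ with weights $a_{ij}(t)$, described in the Appendix. Only the followers currently linked to the leader have access to $S$ and $v$.

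***Problem Description:*** Find a causal distributed control law that respects the limits in (1) and gives $x_i(t)-x_0(t)\to0$ from all initial follower states. Determine how the settling time depends on $\varepsilon_i$ and on
$$V_i=\|\dot q_i(0)\|,\qquad D_i=\|q_i(0)-q_0(0)\|.$$

**Assumption 1.** $M_i=\sum_{j=1}^p\Theta_{ij}M_{ij}$ and $P_i=\sum_{j=1}^p\Theta_{ij}P_{ij}$, where $\Theta_i\in\mathbb R^p$ is unknown. The known symmetric matrices $M_{ij}(q)$ and functions $P_{ij}(q)$ are real analytic and $2\pi$-periodic in each coordinate.

**Assumption 2.** Each follower is *controllable*: with angles taken modulo $2\pi$, any state can be steered to any other by a piecewise constant torque of unrestricted size and duration.

**Assumption 3.** The spectrum of $S$ lies in the closed left half-plane, and $\dot q_0$ is bounded.

**Assumption 4.** The network is jointly connected.

**Assumption 5.** For each $i$, the trajectory $q_0$ solves the differential equation in (1) for some torque $\tau_{0i}(t)$, and
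$$\gamma_i:=\sup_{t\ge0}\|\tau_{0i}(t)\|<\varepsilon_i .$$
The controllability Gramians of the linearization of (1) along this motion, on the intervals $[k,k+1]$, $k=0,1,\ldots$, are uniformly positive definite.

**Remark 1.** Rigid revolute manipulators satisfy Assumption 1, and Assumptions 3 and 4 come from [2]. Since $\dot q_0$ is a bounded solution of a linear differential equation with constant coefficients, $\ddot q_0$ is bounded too. For a fully actuated follower, Assumption 2 is automatic and Assumption 5 reduces to $\gamma_i<\varepsilon_i$. Indeed, cubic interpolation joins any two states of the linearization in unit time with an input bounded by a constant times their norms. We never assume that the motors can hold the mechanism against gravity away from the leader's trajectory.

Drop the index $i$, normalize $\min P=0$, and let $E=\frac12\dot q^TM\dot q+P$. Under Assumption 1, three standard properties hold.

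***Property 1:*** Since $\dot E=\dot q^TB\tau$, there is $c_0\geq 1$ such that
$$\Big|\frac{d}{dt}\sqrt{1+E}\Big|\le c_0\|\tau\|,\qquad \frac{1+\|\dot q\|}{c_0}\le\sqrt{1+E}\le c_0(1+\|\dot q\|). \tag{3}$$
In particular, solutions with bounded torque exist for all time.

***Property 2:*** For every torque function $\tau(t)$, the flow preserves volume in the coordinates $(q,\xi)$, where $\xi=M(q)\dot q$.

***Property 3:*** If $(q(t),\tau(t))$ is a solution, then so are $(q(T-t),\tau(T-t))$ and $(q(t)+w,\tau(t))$ for $w\in2\pi\mathbb Z^n$.

## III. Main Results

We begin with a single system satisfying Assumption 1. For $\lambda\in[0,1]$, let $\Sigma_\lambda$ be this system with $P$ replaced by $\lambda P$. The parameter $\lambda$ will be needed for a rescaling of time. Properties 1–3 hold for $\Sigma_\lambda$ with $c_0$ independent of $\lambda$.

Put $d=2n$. On $\mathcal X=\mathbb T^n\times\mathbb R^n$, with $z=(q,\xi)$, the system reads
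$$\dot z=f_0(z)+\sum_{l=1}^b\tau^lf_l,$$
where $f_0$ is the Hamiltonian vector field of $E$ and $f_l=(0,Be_l)$. Write $\phi_t=\exp(tf_0)$. Let $\mathfrak L$ be the Lie algebra generated by the fields $\mathrm{ad}_{f_0}^jf_l$ with $j\ge0$ and $l\ge1$. The strong accessibility rank condition is
$$\dim\mathfrak L(z)=d\quad\text{for all }z\in\mathcal X. \tag{R}$$

**Lemma 1.** *The number $\dim\mathfrak L(z)$ is constant along the integral curves of every linear combination of $f_0,\ldots,f_b$. If $\Sigma_\lambda$ is controllable or fully actuated, it satisfies (R).*

*Proof:* Let $f$ be such a combination and let $Y\in\mathfrak L$. The function $t\mapsto(\exp(-tf)_*Y)(z)$ is analytic, and its derivatives at zero are $\mathrm{ad}_f^jY(z)\in\mathfrak L(z)$. It therefore takes values in $\mathfrak L(z)$. This gives $\dim\mathfrak L(\exp(tf)z)\le\dim\mathfrak L(z)$, and reversing time gives equality.

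If the system is controllable, Fact 1 of the Appendix gives $\mathbb Rf_0(z)+\mathfrak L(z)=\mathbb R^d$ everywhere. At rest at a minimum of $P$, the field $f_0$ vanishes, so $\dim\mathfrak L=d$ there. Every state can be reached from this one, which proves (R). If $b=n$, the fields $f_l$ and $[f_0,f_l]$ already span $\mathbb R^d$. $\square$

Call a torque *admissible* if it is piecewise constant and $\|\tau\|\le\varepsilon$. For a torque $\tau$ on $[0,1]$, let $\psi_\tau$ be its time-one map followed by $\phi_{-1}$. Each $\psi_\tau$ preserves volume, and $\psi_0$ is the identity. Define
$$\mathcal N(A)=\bigcup_{\tau\ \text{admissible}}\psi_\tau(A),\qquad \partial_\varepsilon A=\mathcal N(A)\setminus A.$$
Admissible torques with a bounded number of pieces form a compactly parametrized family. Hence $\mathcal N(A)$ is $\sigma$-compact whenever $A$ is, and the sets below are measurable.

**Lemma 2.** *Let $\Lambda\subseteq[0,1]$ and $K\subset\mathcal X$ be compact, and let $\Sigma_\lambda$ satisfy (R) for every $\lambda\in\Lambda$. There are constants $\kappa_1,\kappa_2,\kappa_3>0$, $Q\ge1$, and a compact set $K'$ such that, for all $\lambda\in\Lambda$, $0<\varepsilon\le1$, and $\sigma$-compact $A\subseteq\mathcal X$:*

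*(a) $|\mathcal N(\{z\})|\ge\kappa_1\varepsilon^Q$ for every $z\in K$;*

*(b) if $A\subseteq K$ and $\kappa_1\varepsilon^Q\le|A|\le\kappa_2$, then $|\partial_\varepsilon A|\ge\kappa_3\varepsilon|A|^{1-1/Q}$;*

*(c) $|K'\cap\partial_\varepsilon A|\ge\kappa_3\varepsilon\,|K\cap A|\,|K\setminus A|$.*

*Proof:* *Step 1: impulses.* Put $F_{l,s}=(\phi_{-s})_*f_l$ for $0<s<1$. These analytic fields are complete, because their flows are conjugate to translations. By variation of constants, $\psi_\tau$ is the time-one map of
$$\frac{dz}{ds}=\sum_l\tau^l(s)F_{l,s}(z). \tag{4}$$

Let $I\subseteq(0,1)$ be a nonempty open interval. No immersed submanifold of dimension less than $d$ is tangent to all $F_{l,s}$ with $s\in I$. Otherwise it would be tangent to the derivatives $\partial_s^jF_{l,s}=(\phi_{-s})_*\mathrm{ad}_{f_0}^jf_l$ and to their brackets, contrary to (R). This has two consequences.

First, all orbits of the family $\{F_{l,s}\}$ are open, by Fact 1. Since $\mathcal X$ is connected, any point can be carried to any other by a finite composition of flows of these fields.

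Second, for each $z_0$ there are fields $F_j=F_{l_j,s_j}$ with $0<s_1<\cdots<s_d<1$ such that
$$g(\alpha,z)=\exp(\alpha_dF_d)\circ\cdots\circ\exp(\alpha_1F_1)(z) \tag{5}$$
satisfies $\det\partial_\alpha g(\cdot,z_0)\not\equiv0$. To see this, suppose that a composition of $j<d$ factors has rank $j$ at some parameter value, starting from $j=0$ and $s_0=0$. Its local image is a $j$-dimensional submanifold. Some $F_{l,s}$ with $s>s_j$ fails to be tangent to it at some point. Appending the flow of this field raises the rank to $j+1$.

*Step 2: replacing impulses by weak pulses.* Fix $F_{l,s}$ and a width $h<1-s$. For $\alpha\in\mathbb R$, let $\psi^\alpha$ be the map $\psi_\tau$ of the pulse $\tau=(\alpha/h)e_l$ on $[s,s+h]$. By (4), for every integer $L\ge1$, the iterate $(\psi^{\alpha/L})^L$ is the time-one map of
$$\frac{dz}{d\theta}=\alpha F_{l,\,s+h\{L\theta\}}(z), \tag{6}$$
where $\{\cdot\}$ is the fractional part. As $(h,\lambda)\to(0,\lambda_0)$, the right side converges to the field $\alpha F_{l,s}$ of $\Sigma_{\lambda_0}$. The convergence holds with all derivatives in $(\alpha,z)$, uniformly on compact sets and uniformly in $\theta$ and $L$.

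Given a finite composition $g$ of flows $\exp(\alpha_jF_j)$ of $\Sigma_{\lambda_0}$, form $g_L$ by replacing each factor with the corresponding iterate for $\Sigma_\lambda$. Continuous dependence for (6) and its variational equations gives
$$g_L\to g\ \text{ in }C^\infty_{\rm loc}\text{ as }(h,\lambda)\to(0,\lambda_0),\quad\text{uniformly in }L\ge1. \tag{7}$$
For $(\alpha,z)$ in a bounded set, all intermediate points remain in a compact set independent of $L$. The pulses in $g_L$ are admissible if $\max_j|\alpha_j|\le hL\varepsilon$.

We also need a counting inequality. Suppose that $\Psi$ is a composition of $\nu$ maps $\psi_\tau$ with admissible torques, and that all its partial compositions map an open set $O$ into a set $\Omega$. Then
$$|\{z\in A\cap O:\Psi(z)\notin A\}|\le\nu\,|\Omega\cap\partial_\varepsilon A|. \tag{8}$$
Indeed, the first partial composition that takes $z$ out of $A$ puts it in $\Omega\cap\partial_\varepsilon A$, and every partial composition preserves volume.

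*Step 3: leaving small sets.* Fix $(z_0,\lambda_0)\in K\times\Lambda$ and take $g$ from (5). We claim that there are neighborhoods $O$ of $z_0$ and $\Lambda'$ of $\lambda_0$, a width $h$, and constants $\kappa>0$, $r_0\in(0,1]$, $Q\ge1$ such that
$$|A|\le\kappa r^Q\quad\Longrightarrow\quad|\{\alpha\in[-r,r]^d:g_L(\alpha,z)\notin A\}|\ge\kappa(2r)^d \tag{9}$$
for all $z\in O$, $\lambda\in\Lambda'$, $L\ge1$, and $0<r\le r_0$.

By analyticity, $\det\partial_\alpha g(\cdot,z_0)$ has a nonzero Taylor coefficient at $\alpha=0$, of some order $\omega$. By (7), we can choose $O$, $\Lambda'$ and $h$ so that the same coefficient of $J(\alpha)=\det\partial_\alpha g_L(\alpha,z)$ is bounded away from zero. We can also arrange that the derivatives of $g_L$ up to order $\omega+2$ are bounded for $\alpha\in[-1,1]^d$, and that the $d$ pulses are disjoint. All these bounds are uniform in $z$, $\lambda$ and $L$.

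For $y\in[-1,1]^d$, Taylor's formula gives $J(ry)=\Pi(y)+O(r^{\omega+1})$. Here $\Pi$ is a polynomial of degree at most $\omega$ with a coefficient of modulus at least $r^\omega/c$. Norms on this space of polynomials are equivalent. Thus $\max|\Pi|\ge r^\omega/c$, and the Lipschitz constant of $\Pi$ is at most $c\max|\Pi|$. It follows that $|\Pi|\ge\frac12\max|\Pi|$ on a fixed fraction of the cube. For $r_0$ small, we obtain a set $U_r\subseteq[-r,r]^d$ with
$$|U_r|\ge r^d/c,\qquad |J|\ge r^\omega/c\ \text{ on }U_r.$$

On $U_r$, the least singular value of $\partial_\alpha g_L$ is at least $r^\omega/c$. Since the second derivatives are bounded, distinct points of $U_r$ with the same image are at least $r^\omega/c$ apart. Each point therefore has at most $cr^{-\omega d}$ preimages in $U_r$. The area formula yields
$$|\{\alpha\in U_r:g_L(\alpha,z)\in A\}|\le cr^{-\omega(d+1)}|A|.$$
This proves (9) with $Q=d+\omega(d+1)$ and $\kappa$ small.

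*Step 4: proof of (a) and (b).* Cover $K\times\Lambda$ by finitely many sets $O\times\Lambda'$. Use the smallest of their constants $\kappa$ and $r_0$, and the largest $Q$. Let $h_*\in(0,r_0]$ be a lower bound for their pulse widths. Put $\kappa_1=\kappa h_*^Q$ and $\kappa_2=\kappa r_0^Q$.

Take $L=1$ and $r=h_*\varepsilon$. The pulses in (5) are disjoint and ordered in time, so $g_1(\alpha,\cdot)$ is the map $\psi_\tau$ of a single admissible torque. Hence $g_1(\alpha,z)\in\mathcal N(\{z\})$ for every $\alpha\in[-r,r]^d$. Now (9) forces $|\mathcal N(\{z\})|>\kappa r^Q$, which proves (a).

For (b), put $r=(|A|/\kappa)^{1/Q}\in[h_*\varepsilon,r_0]$ and $L=\lceil r/(h_*\varepsilon)\rceil\le2r/(h_*\varepsilon)$. Some member of the cover has $\lambda\in\Lambda'$ and $|A\cap O|\ge|A|/c$. By (9) and Fubini's theorem, some $\alpha\in[-r,r]^d$ satisfies
$$|\{z\in A\cap O:g_L(\alpha,z)\notin A\}|\ge|A|/c.$$
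Applying (8) with $\nu=dL$ and $\Omega=\mathcal X$ gives $|\partial_\varepsilon A|\ge\varepsilon|A|/(cr)$, which is (b).

*Step 5: proof of (c).* Fix $(z_0,z_1,\lambda_0)\in K\times K\times\Lambda$. Choose $\alpha^*$ at which the map (5), with $z=z_0$, has full rank. By Step 1, we can append finitely many flows with fixed times that carry $g(\alpha^*,z_0)$ to $z_1$. Call the resulting composition $\tilde g(\alpha,z)$.

By (7) and the inverse function theorem, there are a width $h$, a ball $U$ about $\alpha^*$, and bounded neighborhoods $O,O',\Lambda'$ of $z_0,z_1,\lambda_0$ such that $\tilde g_L(U,z)\supseteq O'$ for all $z\in O$, $\lambda\in\Lambda'$ and $L$. The Jacobians are uniformly bounded, so
$$|\{\alpha\in U:\tilde g_L(\alpha,z)\notin A\}|\ge|O'\setminus A|/c.$$
Choose $L\le c/\varepsilon$ large enough that all pulses are admissible. Integrate over $z\in A\cap O$ and apply (8). This gives
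$$|K'\cap\partial_\varepsilon A|\ge\varepsilon\,|O\cap A|\,|O'\setminus A|/c$$
for any compact $K'$ containing the intermediate points.

Finally, cover $K\times K\times\Lambda$ by finitely many sets $O\times O'\times\Lambda'$, and take one $K'$ for all of them. For each $\lambda$, the corresponding products $(O\cap A)\times(O'\setminus A)$ cover $(K\cap A)\times(K\setminus A)$. One of them has at least a fixed fraction of the measure of this set, and (c) follows. $\square$

**Lemma 3.** *Let $\Lambda$ be as in Lemma 2, and let $K_0\subset\mathcal X$ be compact. There is $c$ such that, for all $\lambda\in\Lambda$, $0<\varepsilon\le1$ and $T\ge c/\varepsilon$, an admissible torque steers $\Sigma_\lambda$ from any $z\in K_0$ to any $z'\in K_0$ in time exactly $T$.*

*Proof:* Enlarge $K_0$ so that it is invariant under $R(q,\xi)=(q,-\xi)$. Let $A_j$ be the set reachable from $z$ at time $j$. Then $A_{j+1}=\phi_1(\mathcal N(A_j))$. If $\Omega$ is $\mathcal X$ or a sublevel set of $E$, it is invariant under $\phi_1$, so
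$$|A_{j+1}\cap\Omega|=|A_j\cap\Omega|+|\Omega\cap\partial_\varepsilon A_j|. \tag{10}$$

Put $j_1=\lceil1/\varepsilon\rceil+1$. By (3), there is a level $E_1$, independent of $\varepsilon$, $\lambda$ and $z$, such that $A_j\subseteq\Omega_1=\{E\le E_1\}$ for $j\le j_1$. Apply Lemma 2 to a compact set $K$ that contains $\Omega_1$ for every $\lambda$.

Let $r_j=|A_j|^{1/Q}$. By (a) and (10), $r_j\ge\kappa_1^{1/Q}\varepsilon$ for $j\ge1$. As long as $1\le j<j_1$ and $|A_j|\le\kappa_2$, part (b) gives
$$r_{j+1}\ge r_j(1+\kappa_3\varepsilon/r_j)^{1/Q}\ge r_j+\varepsilon/c,$$
where the last step uses the boundedness of $\varepsilon/r_j$. Hence $|A_{j_1}|\ge\delta$ for a constant $\delta>0$. By (10), $|A_j\cap\Omega_1|\ge\delta$ for all $j\ge j_1$.

Choose $E_2$ such that $\Omega_2=\{E\le E_2\}$ contains $K'$ for every $\lambda$. Suppose that $j\ge j_1$ and $|A_j\cap\Omega_1|\le\frac12|\Omega_1|$. Then $K\cap A_j$ and $K\setminus A_j$ both have measure at least $\delta$, and (c) gives
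$$|A_{j+1}\cap\Omega_2|\ge|A_j\cap\Omega_2|+\kappa_3\delta^2\varepsilon .$$
Since $|\Omega_2|\le c$, this happens for at most $c/\varepsilon$ values of $j$. By monotonicity, there is $j_2\le c/\varepsilon$, independent of $z$ and $\lambda$, with $|A_{j_2}\cap\Omega_1|>\frac12|\Omega_1|$.

By Property 3, the set $A'$ of states that can be steered to $z'$ in time $j_2$ is the image under $R$ of the set reachable from $Rz'$ in that time. Thus $A'$ also fills more than half of $\Omega_1$. For $T\ge2j_2$, the sets $\phi_{T-2j_2}(A_{j_2})$ and $A'$ must intersect. This gives the required motion. $\square$

The next theorem also prescribes the number of turns made by each joint.

**Theorem 1.** *For a system (1) satisfying Assumption 1, the following statements are equivalent.*

*(i) The system is controllable with unlimited torque, in the sense of Assumption 2.*

*(ii) The system satisfies (R).*

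*(iii) For each $W\ge1$ there is $c_W$ such that, for all $0<\varepsilon\le1$, any two states $(q,\dot q)$ and $(q',\dot q')$ in $\mathbb R^{2n}$ with speeds at most $W$ can be joined by an admissible torque in any prescribed time*
$$T\ge\frac{c_W}{\varepsilon}+\frac{\|q-q'\|}{W}. \tag{11}$$

*If the system is fully actuated, these statements hold. Moreover, there is then a constant $c$ such that, for all $\varepsilon>0$, any two states can be joined by an admissible torque in any prescribed time*
$$T\ge c\left(\frac{1+\|\dot q\|+\|\dot q'\|}{\varepsilon}+\sqrt{\frac{1+\|q-q'\|}{\varepsilon}}\right). \tag{12}$$

*In every case, a transfer between states of energies $E$ and $E'$ takes at least $|\sqrt{1+E}-\sqrt{1+E'}|/(c_0\varepsilon)$.*

*Proof:* The last assertion follows from (3). Lemma 1 shows that (i) implies (ii), and (iii) clearly implies (i). We prove (iii) from (ii), uniformly over any set $\Lambda$ as in Lemma 2.

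For $\bar E>\max P$, consider the metric $2(\bar E-\lambda P)M$ on $\mathbb T^n$. By Fact 2, a shortest closed curve in the class $2\pi e_j$ carries a periodic motion with zero torque and energy $\bar E$. Its length equals $\int2(\bar E-\lambda P)\,dt$ over one period. Comparison with a straight loop shows that this length is at most $c\sqrt{\bar E}$. The period is therefore at most $c\sqrt{\bar E}/(\bar E-\max P)$. Fix $\bar E$ so large that all these periods are at most $1/(nW)$, and choose a state $z_j$ on the $j$th periodic motion.

Let $T_0=c/\varepsilon$ be given by Lemma 3 for a compact set containing all states with speed at most $W$ or energy at most $\bar E$. Call a motion with admissible torque from rest at $0$ to rest at $w\in2\pi\mathbb Z^n$ a *hop* with displacement $w$. By Property 3, concatenating hops adds their displacements, and reversing a hop changes the sign of its displacement.

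For an integer $k\ge0$, go from rest at $0$ to $z_j$ in time $T_0$, run $k$ laps of the periodic motion, and return to rest at a lattice point in time $T_0$. This hop has displacement $w_j+2\pi ke_j$, where $w_j$ does not depend on $k$. Follow it by the reverse of the hop with $k=0$. The result has displacement exactly $2\pi ke_j$ and duration at most $4T_0+k/(nW)$. Combining such hops and their reverses realizes any $w\in2\pi\mathbb Z^n$ in time at most $4nT_0+\|w\|/W$. Also, a hop followed by its reverse has displacement zero, and by Lemma 3 this pair can have any duration of at least $2T_0$.

By Lemma 3, we can steer $(q,\dot q)$ to rest at some lattice point $w'$ in time $T_0$. Likewise, $(q',\dot q')$ can be reached in time $T_0$ from rest at some lattice point $w''$. By (3), the speeds along these two motions are bounded by a constant. Hence $\|w''-w'\|\le\|q-q'\|+c/\varepsilon$. Insert a hop with displacement $w''-w'$, and use a hop with displacement zero to adjust the total time. This proves (11).

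Now let the system be fully actuated. By Lemma 1, we may take $\Lambda=[0,1]$. Put
$$\varrho=\max\Big\{1,\ \|\dot q\|,\ \|\dot q'\|,\ \sqrt{\varepsilon(1+\|q-q'\|)}\Big\}.$$
In the time variable $\varrho t$, the system becomes $\Sigma_\lambda$ with $\lambda=\varrho^{-2}$ and torque limit $\tilde\varepsilon=\varepsilon/\varrho^2\le1$. Both speeds become at most $1$, and $\|q-q'\|\le1/\tilde\varepsilon$. By (11) with $W=1$, every rescaled duration of at least $c/\tilde\varepsilon$ is possible. In the original time, this is every $T\ge c\varrho/\varepsilon$, which proves (12). $\square$

**Remark 2.** The absence of friction is essential. With viscous friction, the hanging state of a pendulum is exponentially stable, and a sufficiently small torque cannot move the pendulum far from it.

We turn to the network. Each follower runs the adaptive distributed observer of [1], [2]:
$$\dot S_i=\mu_1\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad \dot\eta_i=S_i\eta_i+\mu_2\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i), \tag{13}$$
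where $S_0=S$, $\eta_0=v$, and $\mu_1,\mu_2>0$. At time $k$, it predicts the leader's state by
$$\hat x_i(t|k)=\begin{pmatrix}C\\ CS_i(k)\end{pmatrix}e^{S_i(k)(t-k)}\eta_i(k).$$
From now on, constants may depend on the follower models, the leader, the network, and the gains and initial states of (13). They do not depend on $\varepsilon_i$ or $x_i(0)$.

**Lemma 4.** *Under Assumptions 3 and 4, there are $c_1>0$ and $\beta\in(0,1]$ such that*
$$\|\hat x_i(t|k)-x_0(t)\|\le c_1e^{-\beta t}\qquad\text{for }0\le k\le t\le2k. \tag{14}$$

*Proof:* We first show exponential convergence of (13), following [2], [18]. By Fact 3, the errors $S_i-S$ decay exponentially. Let $\Delta$ be their block diagonal matrix, and let $\tilde\eta$ be the stack of the errors $\eta_i-v$. Then
$$\dot{\tilde\eta}=(I_N\otimes S-\mu_2H_{\sigma(t)}\otimes I_m)\tilde\eta+\Delta\tilde\eta+\Delta(\mathbf 1_N\otimes v).$$
The first term has transition matrix $\Phi_{\mu_2}(t,s)\otimes e^{S(t-s)}$, which decays exponentially because $e^{St}$ grows at most polynomially. The matrix $\Delta$ is integrable, and the last term decays exponentially. Gronwall's inequality gives $\|S_i-S\|+\|\eta_i-v\|\le ce^{-\beta_0t}$ for some $\beta_0>0$.

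Put $\zeta=\beta_0/4$, so that $\|e^{Ss}\|\le ce^{\zeta s}$. The product $k\|S_i(k)-S\|$ is bounded. Variation of constants therefore gives, for $0\le s\le k$,
$$\|e^{S_i(k)s}\|\le ce^{\zeta k},\qquad\|e^{S_i(k)s}-e^{Ss}\|\le cke^{(\zeta-\beta_0)k}.$$
Since $\|v(k)\|\le ce^{\zeta k}$, the prediction error is at most $c(1+k)e^{-\beta_0k/2}$. As $k\ge t/2$, (14) follows. $\square$

**Lemma 5.** *Under Assumptions 1, 3 and 5, there are $\delta_0,c_2>0$ with the following property. Let $k\ge0$ be an integer, and let $x$ and $x'$ lie within $\delta\le\delta_0$ of $x_0(k)$ and $x_0(k+1)$, respectively. Then a continuous torque steers follower $i$ from $x$ to $x'$ on $[k,k+1]$, with $\|\tau_i-\tau_{0i}\|\le c_2\delta$ and $\|x_i-x_0\|\le c_2\delta$ throughout.*

*Proof:* Let $\mathsf B(t)$ and $\Psi(t,s)$ be the input and transition matrices of the linearization. Apply the torque $\tau_{0i}(t)+\mathsf B(t)^T\Psi(k+1,t)^Ty$, where $y\in\mathbb R^{2n}$. At $(x,y)=(x_0(k),0)$, the terminal state is $x_0(k+1)$, and its derivative in $y$ is the Gramian. The coefficients of (1) are periodic, and $\dot q_0$ and $\tau_{0i}$ are bounded. Hence the first and second derivatives of the solution in $(x,y)$ are bounded on a neighborhood of fixed size, uniformly in $k$. The implicit function theorem gives a solution with $\|y\|\le c\delta$, and both estimates follow. $\square$

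The control law of follower $i$ consists of (13) and the following two stages.

***Stage 1 (identification on $[0,2p]$).*** Let $\mathcal A_k$ be the set of parameter vectors for which the recorded motion and torque satisfy the differential equation in (1) on $[0,k]$. This is an affine set containing $\Theta_i$, with $\mathcal A_0=\mathbb R^p$. It is determined by the integrated EL equations, so no acceleration measurement is needed. Call its members with positive definite inertia *candidates*.

At $k=0,2,4,\ldots$, look for two candidates and a piecewise constant torque on $[k,k+2]$, of norm at most $\min\{1,\varepsilon_i\}$, for which the candidates predict different motions from $x_i(k)$. If they exist, apply this torque. Otherwise, adopt any candidate as the model and apply zero torque until time $2p$. The termination argument below uses decreasing dimension, as in finite-time least-squares identification [19].

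***Stage 2 (rendezvous).*** The first decision instant is $2p$. At a decision instant $k$, find the least $T\in\{1,\ldots,k\}$ for which a piecewise continuous torque of norm at most $\varepsilon_i$ steers the model from $x_i(k)$ to $\hat x_i(k+T|k)$ in time $T$.

If such a $T$ exists, apply one of these torques for which the model's maximum distance from $\hat x_i(\cdot|k)$ on $[k,k+T]$ is within $e^{-k}$ of the infimum. We call this a *plan*, and the next decision instant is $k+T$. If no such $T$ exists, apply zero torque until the next decision instant $k+1$.

**Theorem 2.** *Under Assumptions 1–5, and with exact state measurements, this control law respects the torque limits and solves the consensus problem. More precisely, let $\rho_i=\min\{1,\varepsilon_i-\gamma_i\}$. Then*
$$\|x_i(t)-x_0(t)\|\le e^{-\beta(t-T_i)}\qquad\text{for all }t\ge T_i,$$
*where $T_i$ can be taken as follows.*

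*(a) For each $\bar V$ there is $c_{\bar V}$ such that, whenever $V_i\le\bar V$,*
$$T_i=c_{\bar V}\left(\frac1{\varepsilon_i}+D_i+\ln\frac2{\rho_i}\right).$$

*(b) If follower $i$ is fully actuated, then, for all its initial states,*
$$T_i=c\left(\frac{1+V_i}{\varepsilon_i}+\sqrt{\frac{D_i}{\varepsilon_i}}+\ln\frac2{\rho_i}\right).$$

*Proof:* Drop the index $i$. Each experiment of Stage 1 eliminates at least one of its two candidates, so it lowers the dimension of $\mathcal A_k$. There are therefore at most $p$ experiments.

When the experiments stop, the adopted model predicts the true motion on $[k,k+2]$ for every torque allowed in Stage 1. The two vector fields then agree, for all small torque values, at every state reachable at time $k+1$. These states form a set of positive measure, by Lemmas 1 and 2(a). The vector fields are analytic in the state and affine in the torque, so they agree identically. Thus every plan is executed exactly. By (14), a plan ending at time $k$ leaves
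$$\|x(k)-x_0(k)\|\le c_1e^{-\beta k}. \tag{15}$$

Choose $k_0$ with $2p\le k_0\le c\ln(2/\rho)$ and $c_1e^{-\beta k_0}\le\min\{\delta_0,\rho/c_2\}$. Suppose that a plan ends at some $k\ge k_0$. By (14), (15) and Lemma 5, the horizon $T=1$ is feasible at $k$, with torque at most $\gamma+\rho\le\varepsilon$. The selection rule then gives $\|x(t)-x_0(t)\|\le ce^{-\beta t}$ on $[k,k+1]$. The new plan ends at $k+1$, so induction extends this estimate to all $t\ge k$. It remains to bound the first such $k$.

Consider any decision instant $k$. If no plan has been executed, the torque was at most $1$ on $[0,2p]$ and has been zero since. Otherwise, the last plan ended within $c_1$ of the leader's state, and the torque has been zero since. In both cases, (3) and (14) give a constant $c_3\ge1$ such that $x(k)$ and $\hat x(2k|k)$ have speeds at most $c_3(1+V)$ and positions at most
$$D+c_3(1+V)k$$
apart.

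For (a), apply (11) with $W=2c_3(1+\bar V)$ and torque limit $\min\{1,\varepsilon\}$. The horizon $T=k$ is feasible as soon as
$$k\ge2c_W(1+1/\varepsilon)+D.$$
For (b), apply (12) and use $c\sqrt{(1+V)k/\varepsilon}\le k/2+c^2(1+V)/(2\varepsilon)$. The horizon $T=k$ is feasible as soon as
$$k\ge c\big((1+V)/\varepsilon+\sqrt{D/\varepsilon}\big).$$

Let $k_1$ be the larger of $k_0$ and the relevant threshold. Consecutive decision instants differ by a factor of at most two, so one of them lies in $[k_1,2k_1]$. A plan starts there and ends by time $4k_1$. Enlarging the constant in $T_i$ so that $T_i\ge4k_1$ and $ce^{-\beta T_i}\le1$ completes the proof. $\square$

The following lower bound applies even to torques computed with full knowledge of the follower and the leader.

**Theorem 3.** *Under Assumptions 1 and 3, there are constants $V_*$ and $c$ with the following property. If $V_i\ge V_*$ and a torque of norm at most $\varepsilon_i$ gives $\|x_i(T)-x_0(T)\|\le1$, then*
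$$T\ge\frac1c\left(\frac{V_i}{\varepsilon_i}+\sqrt{\frac{\max\{D_i-1,0\}}{\varepsilon_i}}\right).$$

*Proof:* By (3), $\sqrt{1+E}$ is at least $V_i/c_0$ at time zero. At time $T$ it is at most a constant $c_4\ge1$, because $\dot q_0$ is bounded. Take $V_*=2c_0c_4$. Then (3) gives $V_i\le2c_0^2\varepsilon_iT$. On $[0,T]$, the speeds of the follower and the leader are consequently at most $c(1+V_i+\varepsilon_iT)\le c\varepsilon_iT$. Hence $D_i-1\le c\varepsilon_iT^2$. These two inequalities prove the claim. $\square$

**Remark 3.** For every initial state with $V_i\ge V_*$ and $D_i\ge2$, the bound in Theorem 2(b) is optimal up to a constant factor, apart from the logarithmic term. If the leader is a free motion of the follower, such as an unstable equilibrium, then $\gamma_i=0$ and $\varepsilon_i$ may be arbitrarily small. For bounded initial data, Theorem 2(a) then gives $T_i=O(1/\varepsilon_i)$ with any number of motors. By (3), this order is necessary to approach the leader whenever the two initial energies differ. We do not claim that the dependence on $D_i$ in (a) is optimal.

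**Remark 4.** The control law needs no bounds on the parameters or the leader and no persistent excitation. Its purpose is to show that the stated settling times are achievable with distributed information. The proof of Theorem 1 establishes the existence of the plans but gives no efficient algorithm for computing them. Measurement noise is not treated.

## IV. An Example

Take the four two-link manipulators of [2] under any jointly connected network. With $q=(\theta_1,\theta_2)$, positive parameters $a_1,\ldots,a_5$, and gravitational acceleration $g$, each has
$$M=\begin{pmatrix}a_1+a_2+2a_3\cos\theta_2&a_2+a_3\cos\theta_2\\a_2+a_3\cos\theta_2&a_2\end{pmatrix},$$
$$P=a_4g(1+\sin\theta_1)+a_5g(1+\sin(\theta_1+\theta_2)).$$

With both motors present, Theorem 2(b) applies to the ramp-plus-sinusoid leader of [2] for any limits $\varepsilon_i>\gamma_i$. For fixed limits, the settling time is $O(1+V_i+\sqrt{D_i})$.

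Now remove the elbow motors, so that $B_i=e_1$, and let the leader be the upright position $q_0=(\pi/2,0)$. Then $\gamma_i=0$. We verify Assumptions 2 and 5.

At any equilibrium with zero torque, $\cos\theta_1=\cos(\theta_1+\theta_2)=0$, and hence $\cos\theta_2=\pm1$. By the Hautus test, the linearization can be uncontrollable only if $(s^2M+\nabla^2P)e_2=0$ for some $s\in\mathbb C$. Subtracting the two components gives $s^2a_3\cos\theta_2=0$, so $s=0$. The second component then gives $a_5g\sin(\theta_1+\theta_2)=0$, a contradiction. Every such equilibrium thus has a controllable linearization and satisfies $\dim\mathfrak L=4$. In particular, Assumption 5 holds.

Suppose that the closed set $Z=\{z:\dim\mathfrak L(z)<4\}$ is nonempty, and choose a point of least energy in it. By Lemma 1, $Z$ is invariant under the flows of $f_0$ and $f_1$. The whole free motion through this point therefore minimizes $E$ on $Z$, and $dE(f_1)=\dot\theta_1$ vanishes along it. Subtracting the two equations of motion gives
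$$a_3\frac{d^2}{dt^2}\sin\theta_2=-a_4g\cos\theta_1 .$$
The right side is constant, so $\sin\theta_2$ is a bounded polynomial in $t$ and must be constant. The motion is thus an equilibrium, which cannot lie in $Z$. Hence (R) holds, and Assumption 2 follows from Theorem 1.

By Theorem 2, the four arms rise from the hanging state and reach consensus in the upright state, each using one motor of arbitrarily small strength $\varepsilon$. The settling time is $O(1/\varepsilon)$ as $\varepsilon\to0$.

For comparison, $\dot\theta_1^2\le2E/(a_1-a_3^2/a_2)$ and $\dot E\le\varepsilon|\dot\theta_1|$. Gaining the energy $2g(a_4+a_5)$ of the upright state therefore takes at least
$$\frac2\varepsilon\sqrt{g(a_4+a_5)(a_1-a_3^2/a_2)}.$$
For the first arm of [2], with parameters $(0.64,1.10,0.08,0.64,0.32)$ and $g=9.8$, this exceeds $4.8/\varepsilon$.

## V. Conclusion

Every controllable frictionless EL system with analytic periodic inertia and potential can be steered between states of a bounded set in time $O(1/\varepsilon)$ by torques of small size $\varepsilon$, and this order is optimal. With full actuation, gravity and Coriolis forces leave the worst-case order of the steering time equal to that of a free particle. Combined with the adaptive distributed observer, these results give settling time bounds for uncertain and possibly underactuated followers under Assumptions 1–5 and exact measurements. Attaining the same orders with an efficiently computable, noise-tolerant law remains open.

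## Appendix

The digraph $\bar{\mathcal G}_{\sigma(t)}$ has nodes $0,\ldots,N$, with node $0$ the leader. The weight $a_{ij}(t)$ is positive when agent $i$ receives information from agent $j\ne i$, and is zero otherwise. The piecewise constant signal $\sigma$ selects among finitely many weighted digraphs and has a positive dwell time. The network is *jointly connected* if $[0,\infty)$ can be divided at switching instants into intervals of uniformly bounded length, on each of which the union of the digraphs contains a path from node $0$ to every follower. The matrix $H_{\sigma(t)}\in\mathbb R^{N\times N}$ has diagonal entries $\sum_{j=0}^Na_{ij}(t)$ and off-diagonal entries $-a_{ij}(t)$.

The proofs use the following published results.

**Fact 1** (orbit theorem [20, Ch. 5]). The points obtained from a given point by finitely many forward or backward flows of a family of smooth vector fields form an immersed submanifold, to which these fields are tangent. If the fields are analytic, the tangent space at each point is spanned by the values of the Lie algebra that they generate.

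**Fact 2** ([21, Ch. 12], [22, §45]). Every nontrivial free homotopy class of a compact Riemannian manifold contains a shortest closed curve, which is a closed geodesic. For $\bar E>\max P$, the geodesics of $2(\bar E-P)M$ are, up to parametrization, the free motions of energy $\bar E$.

**Fact 3** ([23, Corollary 4]). Under Assumption 4, for each $\mu>0$, the transition matrix of $\dot y=-\mu H_{\sigma(t)}y$ satisfies $\|\Phi_\mu(t,s)\|\le ce^{-\beta'(t-s)}$ for some $c,\beta'>0$ and all $t\ge s\ge0$.
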